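\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LH}{\mathcal{L}(H)}
\newcommand{\Fm}{\mathcal{F}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The functional Herglotz theorem by convexity]{A proof of the functional Herglotz theorem by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and elementary proof of the functional Herglotz theorem: a sequence of bounded operators on a complex Hilbert space is non-negative definite exactly when it is the sequence of Fourier coefficients of a finite positive operator-valued measure on $(-\pi,\pi]$, and this measure is unique. The formal series for the spectral density is integrated twice. The resulting series converges in operator norm to a convex function, whose second derivative is the measure. The argument does not call on the scalar Herglotz theorem, a selection or weak compactness theorem, the Riesz--Markov theorem, or the spectral theorem.

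\smallskip
\noindent{\itshape Keywords:} Functional time series, operator-valued measures, convex functions.

\noindent{\itshape 2020 Mathematics Subject Classification.} Primary: 60G10; Secondary: 42A82.
\end{abstract}

\maketitle

\section{Introduction}

A functional time series is a sequence of random elements of a Hilbert space $H$. Under weak stationarity, its second order behavior is described by the lag covariance operators $\Gamma(h)$, $h\in\Z$. When these are summable, one can work in the frequency domain with the spectral density operator
\begin{equation}\label{eq:density}
\frac1{2\pi}\sum_{h\in\Z}\Gamma(h)e^{-\im h\omega},
\end{equation}
as in \citet{PT13}. Long memory or a periodic component can make this series diverge. To cover such processes, \citet{vDE20} showed that every non-negative definite sequence of bounded operators is represented by a unique operator-valued spectral measure. This functional Herglotz theorem is the subject of the present note.

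Several proofs are available. Van Delft and Eichler apply the scalar theorem of \citet{Her11} to $\tr(\Gamma(h)A)$ for each non-negative trace class operator $A$, and assemble the resulting measures in a compactified cone, following \citet{Neeb98}. As \citet{DR21} point out, the statement is also a case of Naimark's moment theorem \citep{Ber66}. It can thus be obtained from a unitary dilation and the spectral theorem \citep[see][Chapter~4]{Pau02}. Versions for random fields and for ordered vector spaces are given by \citet{SSH20} and \citet{DM08}, respectively.

The simplest earlier proof known to us is the polarization argument, familiar from the matrix case \citep{Cra40}. One applies the scalar theorem to $\ip{\Gamma(h)x}{x}$ for each $x\in H$, polarizes, and uses the uniqueness of Fourier coefficients to show that the resulting measures are sesquilinear. This leaves the construction of the measures to the scalar theorem, whose usual proofs rest on Helly's selection and convergence theorems \citep[Section~4.3]{BD91} or on the Riesz--Markov theorem \citep[Section~I.7]{Kat68}.

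We write the measure down instead. Integrating \eqref{eq:density} twice, term by term, gives
\begin{equation}\label{eq:R}
R(\omega)=\frac{\omega^2}{4\pi}\,\Gamma(0)-\frac1{2\pi}\sum_{h\ne0}\frac{e^{-\im h\omega}}{h^2}\,\Gamma(h),\qquad\omega\in\R.
\end{equation}
If $\Gamma$ is non-negative definite, this series converges in operator norm, each function $\ip{R(\cdot)x}{x}$ is convex, and the spectral measure is $R''$. Because the construction is linear in $\Gamma$, it proves the scalar theorem and the operator theorem together.

The ingredients are classical. For scalar coefficients, \eqref{eq:R} is Riemann's function from the uniqueness theory of trigonometric series \citep[Chapter~IX]{Zyg59}, and integrated Fourier transforms are used systematically by \citet{Boc59}. Fej\'er's weights and polarization are taken from the standard proof. In spirit, the argument is an elementary form of Schwartz's observation that a positive distribution is a measure. Our contribution is only the way these are combined. We have not found this proof in the literature, although its scalar case may well be folklore.

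Section~\ref{sec:prelim} lists the textbook facts that are needed. Section~\ref{sec:herglotz} contains the theorem, its proof and a comparison with the polarization argument. Section~\ref{sec:cramer} recalls how the Cram\'er representation follows. The appendix checks that our definition of a finite measure agrees with that of \citet{vDE20}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{The function space}

Throughout, $H$ is a complex Hilbert space whose inner product is linear in the first argument. Separability is assumed only in Section~\ref{sec:cramer}. We write $\LH$ and $S_1(H)$ for the bounded and the trace class operators, $\LH^+$ and $S_1(H)^+$ for their non-negative elements, and $O_H$ for the zero operator. Further, $(u\otimes v)x=\ip{x}{v}u$.

Every $B\in\LH$ satisfies the polarization identity
\begin{equation}\label{eq:polar}
\ip{Bx}{y}=\frac14\sum_{k=0}^3\im^k\ip{B(x+\im^ky)}{x+\im^ky}.
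\end{equation}
Hence $B$ is determined by its quadratic form, and
\begin{equation}\label{eq:radius}
\|B\|\le2\sup_{\|x\|\le1}|\ip{Bx}{x}|.
\end{equation}
A sesquilinear form $b$ with $0\le b(x,x)\le c\|x\|^2$ for all $x$ is given by $b(x,y)=\ip{Bx}{y}$ for a unique $B\in\LH^+$.

\subsection{Convex functions and Stieltjes measures}

A prime always denotes the \emph{right} derivative. If $r:\R\to\R$ is convex, then $r'$ exists everywhere, is non-decreasing and right-continuous, and $r(b)-r(a)=\int_a^br'(\omega)\,d\omega$ \citep[Section~24]{Roc70}.

Put $\Pi=(-\pi,\pi]$. For a right-continuous function $G$ of bounded variation on $[-\pi,\pi]$, the Stieltjes measure $dG$ is the unique complex Borel measure on $\Pi$ that gives each interval $(a,b]$ the mass $G(b)-G(a)$. It depends linearly on $G$, and it is non-negative if $G$ is non-decreasing. If $G(-\pi)=G(\pi)$, integration by parts reads
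\begin{equation}\label{eq:parts}
\int_\Pi e^{\im h\omega}\,dG(\omega)=-\im h\int_\Pi e^{\im h\omega}G(\omega)\,d\omega,\qquad h\in\Z
\end{equation}
\citep[Section~3.5]{Fol99}. For the uniqueness assertion we also use that an integrable function on $\Pi$ is constant almost everywhere if its Fourier coefficients vanish for all $h\ne0$.

\section{Herglotz's theorem on a Hilbert space}\label{sec:herglotz}

\begin{definition}
A function $\Gamma:\Z\to\LH$ is \emph{non-negative definite} if
\begin{equation}\label{eq:nnd}
\sum_{j,k=1}^n\ip{\Gamma(j-k)g_k}{g_j}\ge0\qquad\text{for all }n\ge1\text{ and }g_1,\dots,g_n\in H.
\end{equation}
\end{definition}

\subsection{Operator-valued measures}

\begin{definition}\label{def:measure}
A \emph{finite $\LH^+$-valued measure} on $[-\pi,\pi]$ is a map $\Fm$ from the Borel sets to $\LH^+$ such that $\Fm_x(E)=\ip{\Fm(E)x}{x}$ is a measure for each $x\in H$. For a bounded Borel function $f$, the equation $B=\int f\,d\Fm$ means that $\ip{Bx}{x}=\int f\,d\Fm_x$ for all $x\in H$.
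\end{definition}

Such a measure is countably additive in the ultraweak sense required by \citet{vDE20}. Indeed, any $A\in S_1(H)^+$ is of the form $\sum_nx_n\otimes x_n$ with $\sum_n\|x_n\|^2<\infty$. Thus $\tr(\Fm(\cdot)A)=\sum_n\Fm_{x_n}$ is a finite measure, and $B=\int f\,d\Fm$ implies that $\tr(BA)$ is the integral of $f$ against it.

\subsection{The theorem and its proof}

\begin{theorem}[Functional Herglotz theorem]\label{thm:main}
Let $H$ be a complex Hilbert space. For $\Gamma:\Z\to\LH$, condition \eqref{eq:nnd} holds if and only if there is a finite $\LH^+$-valued measure $\Fm$ on $[-\pi,\pi]$ with $\Fm(\{-\pi\})=O_H$ and
\begin{equation}\label{eq:rep}
\Gamma(h)=\int_{-\pi}^{\pi}e^{\im h\omega}\,d\Fm(\omega),\qquad h\in\Z.
\end{equation}
There is at most one such measure.
\end{theorem}

\begin{proof}
Assume \eqref{eq:rep}. Partition $\Pi$ into finitely many intervals $E_\ell$ of length at most $\delta$, pick $\omega_\ell\in E_\ell$, and set $\Gamma_\delta(h)=\sum_\ell e^{\im h\omega_\ell}\Fm(E_\ell)$. With $v_\ell=\sum_ke^{-\im k\omega_\ell}g_k$,
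\[
\sum_{j,k=1}^n\ip{\Gamma_\delta(j-k)g_k}{g_j}=\sum_\ell\ip{\Fm(E_\ell)v_\ell}{v_\ell}\ge0.
\]
By \eqref{eq:radius}, $\|\Gamma_\delta(h)-\Gamma(h)\|\le2\delta|h|\,\|\Gamma(0)\|$. Letting $\delta\to0$ gives \eqref{eq:nnd}.

Now assume \eqref{eq:nnd}. Fix $x\in H$ and put $\gamma(h)=\ip{\Gamma(h)x}{x}$. Choosing the $g_k$ to be multiples of $x$ shows that the matrices $(\gamma(j-k))_{j,k}$ are non-negative definite. Hence $\gamma(-h)=\overline{\gamma(h)}$ and $|\gamma(h)|\le\gamma(0)$. By \eqref{eq:radius}, $\Gamma$ is bounded, so the series \eqref{eq:R} converges in norm. Write $r_{x,y}(\omega)=\ip{R(\omega)x}{y}$.

\smallskip
\emph{Step 1: $r_{x,x}$ is convex.} By dominated convergence, $r_{x,x}$ is the pointwise limit of the real functions
\[
r_n(\omega)=\frac{\omega^2}{4\pi}\gamma(0)-\frac1{2\pi}\sum_{0<|h|<n}\Big(1-\frac{|h|}n\Big)\frac{e^{-\im h\omega}}{h^2}\gamma(h).
\]
Condition \eqref{eq:nnd} with $g_k=e^{\im k\omega}x$ gives
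\[
r_n''(\omega)=\frac1{2\pi n}\sum_{j,k=1}^ne^{-\im(j-k)\omega}\gamma(j-k)\ge0.
\]
So every $r_n$ is convex on $\R$, and so is the limit.

\smallskip
\emph{Step 2: the measure $dr_{x,x}'$ represents $\gamma$.} By \eqref{eq:R}, $r_{x,x}(\omega)=\gamma(0)\omega^2/(4\pi)+p(\omega)$, where $p$, and therefore $p'$, has period $2\pi$. Thus $dr'_{x,x}=\gamma(0)\,d\omega/(2\pi)+dp'$ has mass $\gamma(0)$ on $\Pi$. For $h\ne0$, apply \eqref{eq:parts} to $p'$ and then to $p$:
\begin{align*}
\int_\Pi e^{\im h\omega}\,dr'_{x,x}(\omega)
&=\int_\Pi e^{\im h\omega}\,dp'(\omega)
=-\im h\int_\Pi e^{\im h\omega}p'(\omega)\,d\omega\\
&=-h^2\int_\Pi e^{\im h\omega}p(\omega)\,d\omega=\gamma(h).
\end{align*}
The last equality is read off from the uniformly convergent series for $p$.

\smallskip
\emph{Step 3: the operators.} By \eqref{eq:polar} and Step~1, $r_{x,y}$ is a linear combination of four convex functions, so the measure $\mu_{x,y}=dr'_{x,y}$ is defined. Since $r_{x,y}$ is sesquilinear in $(x,y)$ and $r\mapsto dr'$ is linear, $\mu_{x,y}(E)$ is a sesquilinear form for every Borel set $E\subseteq\Pi$. By Steps~1 and~2,
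\[
0\le\mu_{x,x}(E)\le\ip{\Gamma(0)x}{x}.
\]
Hence $\mu_{x,y}(E)=\ip{\Fm(E)x}{y}$ for some $\Fm(E)\in\LH^+$. Extend $\Fm$ to $[-\pi,\pi]$ by $\Fm(E)=\Fm(E\cap\Pi)$. Each $\Fm_x$ is then a measure, and Step~2 is \eqref{eq:rep}.

\smallskip
\emph{Uniqueness.} If $\Fm$ and $\widetilde\Fm$ are two measures as in the theorem, let $G(\omega)=(\Fm_x-\widetilde\Fm_x)((-\pi,\omega])$. Then $G(-\pi)=0$, and $G(\pi)=0$ by \eqref{eq:rep} with $h=0$. By \eqref{eq:parts} and \eqref{eq:rep}, the Fourier coefficients of $G$ vanish for $h\neq0$, so $G$ is constant almost everywhere. Right-continuity gives $G=0$. Thus $\Fm_x=\widetilde\Fm_x$ for every $x$, and $\Fm=\widetilde\Fm$.
\end{proof}

\begin{remark}[Inversion formula]
For non-negative definite $\Gamma$, Step~3 states that
\[
\Fm((a,b])=\lim_{\delta\downarrow0}\frac{R(b+\delta)-R(b)-R(a+\delta)+R(a)}{\delta}
\]
in the weak operator topology. This holds for all $-\pi\le a<b\le\pi$, including atoms of $\Fm$. The first paragraph of the proof also shows that the Riemann--Stieltjes sums of \eqref{eq:rep} converge in operator norm.
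\end{remark}

\begin{remark}[Comparison with the polarization argument]
Written out in full with Helly's theorems, the polarization argument has three ingredients in common with the proof above: the positivity of the Fej\'er means, Stieltjes measures, and the correspondence between forms and operators. Its existence part needs four further steps:
\begin{enumerate}
\item for each $x$, selecting a convergent subsequence of distribution functions;
\item passing to the limit in the Stieltjes integrals;
\item making the limit right-continuous and moving any mass at $-\pi$ to $\pi$;
\item using Fourier uniqueness to show that the limits selected for different vectors fit together.
\end{enumerate}
Here (1) and (2) are replaced by the convexity of an explicit limit and by integration by parts. Step (3) disappears because $p'$ is already right-continuous and periodic, and (4) disappears because nothing was selected. The functional analytic variant also avoids (1)--(3), but it does so by invoking the Riesz--Markov theorem.

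The saving concerns the complete proof. If the scalar theorem is granted, the polarization argument takes only a few lines, much like Step~3.
\end{remark}

\section{The functional Cram\'er representation}\label{sec:cramer}

For completeness, we derive the main application in \citet{vDE20}. The proof is the usual isometry argument \citep[Section~4.8]{BD91}, which they also use, and no novelty is claimed for it.

Let $H$ be separable. Let $\{X_t\}_{t\in\Z}$ be a zero-mean weakly stationary series in $H$, so that $\E\|X_t\|^2<\infty$ and $\E(X_s\otimes X_t)=\Gamma(s-t)$. The sum in \eqref{eq:nnd} equals $\E|\sum_j\ip{X_j}{g_j}|^2$, and so Theorem~\ref{thm:main} provides a spectral measure $\Fm$.

\begin{corollary}
For such a series there is a zero-mean $H$-valued process $\{Z_\omega\}_{-\pi\le\omega\le\pi}$, right-continuous in mean square and with $Z_{-\pi}=0$, such that
\[
\E\big[(Z_b-Z_a)\otimes(Z_d-Z_c)\big]=\Fm\big((a,b]\cap(c,d]\big)
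\]
for all intervals $(a,b],(c,d]\subseteq\Pi$, and
\[
X_t=\int_{-\pi}^\pi e^{\im t\omega}\,dZ_\omega\quad\text{a.s.},\qquad t\in\Z.
\]
The integral is a mean square limit of Riemann--Stieltjes sums.
\end{corollary}

\begin{proof}
For an orthonormal basis $(e_n)$, the measure $\mu=\tr\Fm=\sum_n\Fm_{e_n}$ has finite mass $\E\|X_0\|^2$. By \eqref{eq:rep}, $\E\ip{X_s}{X_t}=\int e^{\im(s-t)\omega}\,d\mu$. Since $\mu$ is carried by $\Pi$, the trigonometric polynomials are dense in $L^2(\mu)$. Hence $e^{\im t\cdot}\mapsto X_t$ extends to a linear isometry $I$ from $L^2(\mu)$ into the zero-mean square integrable random elements of $H$. For $x\in H$ and $f,g\in L^2(\mu)$,
\[
\ip{\E(If\otimes Ig)\,x}{x}=\int f\bar g\,d\Fm_x.
\]
Indeed, this holds for exponentials by \eqref{eq:rep}, and both sides are bounded sesquilinear forms on $L^2(\mu)$ because $I$ is an isometry and $\Fm_x\le\|x\|^2\mu$.

Set $Z_\omega=I1_{(-\pi,\omega]}$. Taking indicators for $f$ and $g$ gives the covariance formula. Right-continuity follows from $\E\|Z_b-Z_a\|^2=\mu((a,b])$. Finally, the Riemann--Stieltjes sums are the images under $I$ of step functions that converge uniformly to $e^{\im t\cdot}$ on $\Pi$, so they converge to $X_t$ in mean square.
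\end{proof}

\appendix
\section{On the definition of the measure}

In \citet{vDE20}, the value of a measure on a Borel set is an additive map $S_1(H)^+\to[0,\infty]$ that vanishes at $O_H$. Countable additivity is required at each $A\in S_1(H)^+$, and an operator $B\in\LH^+$ is identified with the map $A\mapsto\tr(BA)$. The measure is called finite if its total mass takes only finite values, in which case the same is true on every Borel set.

We saw after Definition~\ref{def:measure} that each of our measures is finite in this sense. For the converse, it suffices to check that every additive $m:S_1(H)^+\to[0,\infty)$ comes from an operator, since the choice $A=x\otimes x$ then gives Definition~\ref{def:measure}. This is standard \citep[compare][]{Neeb98}, and it is needed only to match the two definitions.

An additive non-negative $m$ is monotone and homogeneous over the positive rationals, hence over the positive reals. If $m(A)/\tr A$ were unbounded, there would be $A_n\in S_1(H)^+$ with $\tr A_n\le2^{-n}$ and $m(A_n)\ge n$. Then $m(\sum_kA_k)\ge n$ for every $n$, which is impossible. Decomposing operators into real and imaginary parts, and these into positive and negative parts, therefore extends $m$ to a bounded linear functional on $S_1(H)$. By trace duality, $m(A)=\tr(BA)$ for a unique $B\in\LH$, and $\ip{Bx}{x}=m(x\otimes x)\ge0$.

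\end{document}
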